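\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{mathtools,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\Rd}{{\mathbf{R}^d}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cent}{\operatorname{cent}}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Local sum-of-norms clustering]{A short proof of cluster recovery for local sum-of-norms clustering}
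\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dunlap and Mourrat proved that sum-of-norms clustering with exponential weights recovers disjoint, effectively star-shaped clusters from independent samples, with a quantitative bound on the mean-square error. We give a short and elementary proof of their theorem, based on a Poincar\'e inequality for the datapoints. The same argument covers all bounded connected clusters with Lipschitz boundary, and improves the error to the optimal order $1/N$ for $N$ datapoints.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and informal description of main result}

Sum-of-norms clustering \cite{PDSD05,HVBJ11,LOL11} assigns representatives $y_1,\ldots,y_N\in\Rd$ to datapoints $x_1,\ldots,x_N\in\Rd$ by minimizing
\begin{equation}\label{eq:discrete}
\frac1N\sum_{n=1}^N|y_n-x_n|^2+\frac{\la}{N^2}\sum_{m,n=1}^N w(|x_m-x_n|)\,|y_m-y_n|.
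\end{equation}
The second sum, known as the fusion term, pulls the representatives of nearby datapoints together. If the data are sampled from a union of disjoint sets $\overline{U_1},\ldots,\overline{U_L}$, one hopes that the points of $U_\ell$ will be represented by the centroid of $U_\ell$.

For a constant weight $w$, this can fail even for two disjoint balls \cite{DM24}. Dunlap and Mourrat \cite{DM22} showed that it does hold, in mean square, for the localized weight $w(r)=\ga^{d+1}\e^{-\ga r}$, when $\la$ is a large constant and $\ga$ grows suitably with $N$. Their clusters may be arbitrarily close to each other, but must be star-shaped in a quantitative sense. The purpose of this paper is to give a simpler proof of that result. The proof turns out to need weaker assumptions and to give a better bound.

Other guarantees for weighted sum-of-norms clustering include the deterministic recovery criterion of \cite{STY21} and the bounds of \cite{RX26}, which extend those of \cite{TW15} to general weight graphs by means of commute times. We are not aware of an earlier proof of the theorem of \cite{DM22} other than the original one.

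\subsection{Precise statement and proof strategy}

For a finitely supported measure $\nu$ on $\Rd$ and a function $v\colon\supp\nu\to\Rd$, we set
\begin{align*}
T_\nu(v)&\coloneqq\ga^{d+1}\iint\e^{-\ga|y-z|}|v(y)-v(z)|\,\dif\nu(y)\,\dif\nu(z),\\
J_{\nu,\la,\ga}(v)&\coloneqq\int|v(x)-x|^2\,\dif\nu(x)+\la T_\nu(v).
\end{align*}
When $\nu$ is the empirical measure of the data, $J_{\nu,\la,\ga}$ is the functional \eqref{eq:discrete} with the localized weight. Being strictly convex and coercive on a finite-dimensional space, it has a unique minimizer $u_{\nu,\la,\ga}$. As in \cite{DM22}, we write $\cent_\mu(U)\coloneqq\mu(U)^{-1}\int_Ux\,\dif\mu(x)$, and we let $d'$ equal $\infty$ if $d=1$, $4/3$ if $d=2$, and $d$ if $d\ge3$.

\begin{thm}\label{thm:main}
Let $U_1,\ldots,U_L\subseteq\Rd$ be bounded connected open sets with Lipschitz boundaries and pairwise disjoint closures, and put $\Delta\coloneqq\min_{\ell\ne\ell'}\dist(U_\ell,U_{\ell'})\in(0,\infty]$. Let $\mu$ be a probability measure with support $\bigcup_\ell\overline{U_\ell}$, having a density that is bounded above and away from zero on this set. Let $(X_n)_{n\ge1}$ be independent samples from $\mu$, let $\mu_N\coloneqq\frac1N\sum_{n=1}^N\delta_{X_n}$, and define
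\[
\mathcal E\coloneqq\frac1N\sum_{\ell=1}^L\ \sum_{n\le N:\,X_n\in U_\ell}|u_{\mu_N,\la,\ga}(X_n)-\cent_\mu(U_\ell)|^2.
\]
There are constants $\la_{\mathrm c},C,c\in(0,\infty)$, depending only on $\mu$, such that for all $\la\ge\la_{\mathrm c}$, $\ga\ge1$ and $N\ge1$,
\begin{equation}\label{eq:main}
\E[\mathcal E]\le C\left(N^{-1}+\ga^d\e^{-cN\ga^{-d}}+\la\ga^{d+1}\e^{-\ga\Delta}\right).
\end{equation}
Moreover, for all $\la\ge\la_{\mathrm c}$, $\ga\ge1$ and $N\ge2$,
\begin{equation}\label{eq:DM}
\E[\mathcal E]\le C\left(\ga N^{-1/(d\vee2)}(\log N)^{1/d'}+(1+\la)\ga^{-1/3}\right).
\end{equation}
\end{thm}

The bound \eqref{eq:DM} is \cite[Theorem~1.2]{DM22}. It is stated there for Lipschitz densities and for sets that are \emph{effectively star-shaped}. This means that, for some $x_*\in U$ and $C_*<\infty$ and all small $\eps>0$,
\begin{equation}\label{eq:star}
\dist(y,U)\le\eps\quad\Longrightarrow\quad x_*+(1-C_*\eps)(y-x_*)\in U.
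\end{equation}
Such densities are bounded and such sets are connected (see Remark~\ref{rem:star}), so Theorem~\ref{thm:main} applies to them. The degenerate case $N=1$ of \eqref{eq:DM} is discussed in Remark~\ref{rem:None}. As in \cite{DM22}, the threshold $\la_{\mathrm c}$ does not depend on the distances between the clusters.

The sharpness of \eqref{eq:DM} was left open in \cite{DM22}. For $d\ge2$ and fixed $\la$, that bound is best for $\ga\simeq N^{3/(4d)}$, where it is of order $N^{-1/(4d)}$ up to logarithms. For the same parameters, \eqref{eq:main} is of order $N^{-1}$, which is optimal by Remark~\ref{rem:sharp}.

The proof in \cite{DM22} follows the minimizer through two approximations. First $\mu_N$ is replaced by $\mu$, using a truncation of the weight, a stability estimate in the $\infty$-Wasserstein distance, and the matching theorem of \cite{GS15}. Then $\ga$ is sent to infinity, using a quantitative $\Gamma$-convergence result in $\mathrm{BV}$. The limiting problem is solved by means of a divergence equation.

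We use none of these steps. Instead, we compare the minimizer with a single competitor, which sends each datapoint to the empirical centroid of its cluster. What the minimizer can gain in the quadratic term is bounded by its $L^1$ oscillation within the clusters. A Poincar\'e inequality shows that, for large $\la$, this oscillation costs at least as much in the fusion term. The constant in that inequality affects only $\la_{\mathrm c}$, so we never need $\mu_N$ to be close to $\mu$. It is enough that a kernel density estimate stay between two constants.

The ingredients are of familiar kinds. Testing a penalized least-squares problem against its target is standard; see \cite{HR16} for total variation on graphs, and \cite{TW15} and \cite[Theorem~1]{RX26} for clustering. The divergence equation in \cite[Proposition~5.1]{DM22} plays, in the continuum and in dual form, the role of our Poincar\'e inequality. Poincar\'e and Cheeger inequalities on geometric graphs are known in several forms \cite{GB19,GMT20,MG26,Div26}. The closest to ours are \cite[Theorem~5.9]{MG26}, which assumes an $\infty$-Wasserstein bound, and the $L^2$-type result \cite[Theorem~2.12]{Div26}, which also compares masses only up to constant factors. We prove the version we need directly, by extending functions off the data with the kernel average of Nadaraya and Watson \cite{Nad64,Wat64}. Similar extensions are used for graph Laplacians in \cite{BIK14,CGL20,Ina25}.

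\subsection{Outline of the paper}

Section~\ref{sec:basic} reduces the problem to a Poincar\'e inequality. Section~\ref{sec:poincare} proves this inequality under a condition on the data, and Section~\ref{sec:density} shows that the condition is likely to hold. Theorem~\ref{thm:main} is deduced in Section~\ref{sec:proof}.

\section{Basic properties of the minimizer}\label{sec:basic}

We work in the setting of Theorem~\ref{thm:main}. Lipschitz boundaries are Lebesgue-null, so we may assume that every $X_n$ lies in $\bigcup_\ell U_\ell$. We abbreviate $J\coloneqq J_{\mu_N,\la,\ga}$ and $u\coloneqq u_{\mu_N,\la,\ga}$, write $\|\cdot\|$ for the norm of $L^2(\mu_N;\Rd)$, and let $\nu_\ell$ be the restriction of $\mu_N$ to $U_\ell$. We also set $M\coloneqq\diam\supp\mu$ and $R\coloneqq\max_\ell\diam U_\ell$. For each datapoint $x\in U_\ell$, let
\[
b(x)\coloneqq\cent_\mu(U_\ell),\qquad b_N(x)\coloneqq\cent_{\mu_N}(U_\ell),
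\]
so that $\mathcal E=\|u-b\|^2$. Comparing $u$ with the constant function $X_1$ gives $\|u-x\|^2\le J(u)\le M^2$. Since also $\|x-b\|\le M$, we always have
\begin{equation}\label{eq:apriori}
\mathcal E\le4M^2.
\end{equation}
A comparison with $b_N$ gives much more.

\begin{prop}\label{prop:compare}
Suppose that, for every $\ell$ and every $v\colon\supp\nu_\ell\to\Rd$,
\begin{equation}\label{eq:hyp}
\inf_{a\in\Rd}\int|v-a|\,\dif\nu_\ell\le KT_{\nu_\ell}(v).
\end{equation}
If $\la\ge2RK$, then $\|u-b_N\|^2\le M\la\ga^{d+1}\e^{-\ga\Delta}$.
\end{prop}

\begin{proof}
After expanding the square $|(u-b_N)-(x-b_N)|^2$, the inequality $J(u)\le J(b_N)$ reads
\begin{equation}\label{eq:basic}
\|u-b_N\|^2+\la T_{\mu_N}(u)\le2\sum_{\ell=1}^L\int(u-b_N)\cdot(x-b_N)\,\dif\nu_\ell+\la T_{\mu_N}(b_N).
\end{equation}
On $\supp\nu_\ell$, the function $b_N$ is constant, and $x-b_N$ has integral zero and is bounded by $R$. We may thus replace $u-b_N$ by $u-a$ in the $\ell$th integral, for any $a\in\Rd$, and \eqref{eq:hyp} bounds this integral by $RKT_{\nu_\ell}(u)$. Since $2RK\sum_\ell T_{\nu_\ell}(u)\le\la T_{\mu_N}(u)$, it follows from \eqref{eq:basic} that $\|u-b_N\|^2\le\la T_{\mu_N}(b_N)$. Only pairs of points in different clusters contribute to $T_{\mu_N}(b_N)$, so this quantity is at most $M\ga^{d+1}\e^{-\ga\Delta}$.
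\end{proof}

\section{A Poincar\'e inequality for the fusion term}\label{sec:poincare}

Let $U\subseteq\Rd$ be a bounded connected open set with Lipschitz boundary. We use two textbook facts: there are $c,C\in(0,\infty)$, depending on $U$, such that
\begin{alignat}{2}
|U\cap B(y,r)|&\ge cr^d&\qquad&\text{for all $y\in U$ and $r\in(0,1]$},\label{eq:volume}\\
\inf_{a\in\Rd}\int_U|f-a|\,\dif x&\le C\int_U|Df|\,\dif x&&\text{for all locally Lipschitz $f\colon\Rd\to\Rd$}.\label{eq:classical}
\end{alignat}
The first follows from the interior cone property, and the second is the classical Poincar\'e inequality \cite[Proposition~3.21 and Theorem~3.44]{AFP00}. For the sets considered in \cite{DM22}, both are proved in Remark~\ref{rem:star} below.

For $\ga\ge1$, we introduce the kernel
\[
k(x)\coloneqq\ga^d\e^{-2\ga|x|}.
\]
Its integral over $\Rd$ does not depend on $\ga$, and $k\ge\e^{-2}\ga^d$ on $B(0,1/\ga)$. By \eqref{eq:volume}, there are therefore $c,C\in(0,\infty)$, independent of $\ga$, such that
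\begin{equation}\label{eq:mass}
c\le\int_Uk(x-y)\,\dif x\le C\qquad\text{for all }y\in U.
\end{equation}

\begin{prop}\label{prop:poincare}
For every $A\ge1$ there is $K=K(U,A)<\infty$ with the following property. If $\ga\ge1$ and $\nu$ is a finitely supported measure on $U$ such that
\begin{equation}\label{eq:good}
A^{-1}\le S(x)\coloneqq\int k(x-y)\,\dif\nu(y)\le A\qquad\text{for all }x\in U,
\end{equation}
then every $v\colon\supp\nu\to\Rd$ satisfies $\inf_{a\in\Rd}\int|v-a|\,\dif\nu\le KT_\nu(v)$.
\end{prop}

\begin{proof}
The constants in this proof depend only on $U$ and $A$. We define the local average and the local oscillation of $v$ by
\[
f(x)\coloneqq\frac1{S(x)}\int k(x-y)v(y)\,\dif\nu(y),\qquad g(x)\coloneqq\int k(x-y)|v(y)-f(x)|\,\dif\nu(y).
\]

\emph{Step 1.} We bound the oscillation of $v$ in terms of $g$. Since $k$ is positive and Lipschitz, $f$ is locally Lipschitz on $\Rd$. For $x\notin\supp\nu$, the quotient rule gives
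\[
Df(x)=\frac1{S(x)}\int(v(y)-f(x))\otimes\nabla k(x-y)\,\dif\nu(y).
\]
As $|\nabla k|=2\ga k$, we get $|Df|\le2A\ga g$ almost everywhere in $U$. Next, for any $a\in\Rd$, we have by \eqref{eq:mass}, the triangle inequality and \eqref{eq:good} that
\[
c\int|v-a|\,\dif\nu\le\int_U\int k(x-y)|v(y)-a|\,\dif\nu(y)\,\dif x\le\int_Ug\,\dif x+A\int_U|f-a|\,\dif x.
\]
Taking the infimum over $a$, and using \eqref{eq:classical} and $\ga\ge1$, we obtain
\begin{equation}\label{eq:step1}
\inf_{a\in\Rd}\int|v-a|\,\dif\nu\le C\ga\int_Ug\,\dif x.
\end{equation}

\emph{Step 2.} We bound $g$ in terms of the fusion term. Since $f(x)$ is an average of the values of $v$, we have for $x\in U$ that
\[
g(x)\le A\iint k(x-y)k(x-z)|v(y)-v(z)|\,\dif\nu(y)\,\dif\nu(z).
\]
The inequality $2|x-y|+2|x-z|\ge|y-z|+|x-y|$ shows that
\[
\int_{\Rd}k(x-y)k(x-z)\,\dif x\le\ga^{2d}\e^{-\ga|y-z|}\int_{\Rd}\e^{-\ga|x-y|}\,\dif x=C\ga^d\e^{-\ga|y-z|}.
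\]
Hence $\ga\int_Ug\,\dif x\le CT_\nu(v)$, and we conclude by \eqref{eq:step1}.
\end{proof}

\begin{rem}\label{rem:star}
For completeness, we derive connectedness, \eqref{eq:volume} and \eqref{eq:classical} from \eqref{eq:star} by the usual segment argument. Take $x_*=0$, and note that $C_*>0$ since $U$ is bounded. Let $B\subseteq U$ be a ball centered at $0$ of radius at most $1/(2C_*)$, and let $x\in U$ and $z\in B$. For small $t>0$, we apply \eqref{eq:star} with $\eps=t/C_*$ and $y=x+tz/(1-t)$ to get $(1-t)x+tz\in U$. Composing these homotheties of center $z$ extends this to all $t\in[0,1]$. Thus $U$ is connected, and the inclusion $(1-t)x+tB\subseteq U\cap B(x,t\diam U)$ for $t\in(0,1]$ gives \eqref{eq:volume}. Moreover,
\begin{align*}
\int_U\int_B|f(x)-f(z)|\,\dif z\,\dif x&\le(\diam U)\int_0^1\int_U\int_B|Df((1-t)x+tz)|\,\dif z\,\dif x\,\dif t\\
&\le2^d|U|(\diam U)\int_U|Df|\,\dif x,
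\end{align*}
where we changed variables in $x$ for $t\le1/2$ and in $z$ for $t>1/2$. The left side is at least $|B|\inf_a\int_U|f-a|\,\dif x$, which proves \eqref{eq:classical}.
\end{rem}

\section{Bounds on the smoothed empirical measure}\label{sec:density}

We now check that the datapoints in each cluster are likely to satisfy \eqref{eq:good}.

\begin{prop}\label{prop:density}
In the setting of Theorem~\ref{thm:main}, there are constants $A\ge1$ and $C,c\in(0,\infty)$ such that, for all $\ell$, $N\ge1$ and $\ga\ge1$, condition \eqref{eq:good} holds for $U=U_\ell$ and $\nu=\nu_\ell$ with probability at least $1-C\ga^d\e^{-cN\ga^{-d}}$.
\end{prop}

\begin{proof}
Fix $x\in U$. By \eqref{eq:mass} and the bounds on the density, $\E[S(x)]=\int_Uk(x-y)\,\dif\mu(y)$ lies in $[A_0^{-1},A_0]$ for some constant $A_0$. The variable
\[
Z\coloneqq N\ga^{-d}S(x)=\sum_{n=1}^N\e^{-2\ga|x-X_n|}\mathbf 1_{\{X_n\in U\}}
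\]
is a sum of independent terms with values in $[0,1]$, so $\E[\e^{tZ}]\le\exp((\e^t-1)\E[Z])$ for all real~$t$. Markov's inequality with $t=\pm1$ yields the Chernoff bound
\[
\P\left(Z\notin\left[\tfrac12\E[Z],2\E[Z]\right]\right)\le2\e^{-\E[Z]/8}.
\]
Thus $(2A_0)^{-1}\le S(x)\le2A_0$ outside an event of probability at most $2\e^{-N\ga^{-d}/(8A_0)}$.

Tile $\Rd$ by cubes of diameter $1/\ga$, and pick a point of $U$ in each of the at most $C\ga^d$ cubes that meet $U$. By a union bound, the last estimate holds at all these points with the stated probability. If $|x-x'|\le1/\ga$, then $k(x'-y)\le\e^2k(x-y)$ for every $y$, and so $\e^{-2}S(x)\le S(x')\le\e^2S(x)$. This gives \eqref{eq:good} with $A=2\e^2A_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $A$ from Proposition~\ref{prop:density} and $K\coloneqq\max_\ell K(U_\ell,A)$ from Proposition~\ref{prop:poincare}, and set $\la_{\mathrm c}\coloneqq2RK$.

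\emph{Step 1.} We prove \eqref{eq:main}. By these two propositions, the hypothesis \eqref{eq:hyp} holds outside an event of probability at most $C\ga^d\e^{-cN\ga^{-d}}$. On that event we use \eqref{eq:apriori}. On its complement, Proposition~\ref{prop:compare} gives
\[
\mathcal E\le2\|u-b_N\|^2+2\|b_N-b\|^2\le2M\la\ga^{d+1}\e^{-\ga\Delta}+2\|b_N-b\|^2.
\]
To bound the last term, condition on the cluster to which each datapoint belongs. The $N_\ell$ datapoints in $U_\ell$ are then independent, with mean $\cent_\mu(U_\ell)$ and variance at most $R^2$. If $N_\ell\ge1$, their average has variance at most $R^2/N_\ell$, and it has weight $N_\ell/N$ in $\|b_N-b\|^2$. Hence $\E[\|b_N-b\|^2]\le LR^2/N$, and \eqref{eq:main} follows.

\emph{Step 2.} We deduce \eqref{eq:DM}. Let $N\ge2$ and $s\coloneqq\ga(N^{-1}\log N)^{1/d}$. In every dimension we have $s\le C\ga N^{-1/(d\vee2)}(\log N)^{1/d'}$, so it suffices to show that
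\[
\E[\mathcal E]\le C(s+\la\ga^{-1/3}).
\]
Let $c$ be the constant in \eqref{eq:main}. If $s^d>c/2$, the claim follows from \eqref{eq:apriori}. Otherwise, $\ga^d\le CN$ and $\e^{-cN\ga^{-d}}=N^{-c/s^d}\le N^{-2}$, so the first two terms in \eqref{eq:main} are at most $C/N\le Cs$. The third is at most $C\la\ga^{-1/3}$ because $\Delta>0$.
\end{proof}

\begin{rem}\label{rem:None}
The statement in \cite{DM22} formally includes $N=1$. If $d=1$, the logarithmic factor is absent, and \eqref{eq:DM} for $N=1$ follows from \eqref{eq:apriori}. If $d\ge2$, the same is true once $\log N$ is read as $\log(N\vee2)$. Some such reading is necessary: for $N=1$ we have $u(X_1)=X_1$, so $\E[\mathcal E]$ is a positive constant, while $(1+\la)\ga^{-1/3}\to0$ as $\ga\to\infty$.
\end{rem}

\begin{rem}\label{rem:sharp}
The order $N^{-1}$ cannot be improved by any choice of $\la$ and $\ga$. Adding a constant to $u$ does not change the fusion term, so minimality forces $\int u\,\dif\mu_N=\int x\,\dif\mu_N$. Jensen's inequality then gives
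\[
\E[\mathcal E]\ge\E\left[\Bigl|\int(x-b)\,\dif\mu_N\Bigr|^2\right]=\frac1N\sum_{\ell=1}^L\int_{U_\ell}|x-\cent_\mu(U_\ell)|^2\,\dif\mu(x).
\]
\end{rem}

\end{document}
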